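\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Peq}{\mathcal{P}^{eq}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Transport over Equilibrium Measures\\ beyond Invariant Costs and Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elamvazhuthi and Jacobs proved that the Monge problem for a controllable linear system has a unique solution between compactly supported densities on the equilibrium set, if the running cost is convex, strongly convex in the control, and invariant under translation by equilibria. Invariance excludes every cost that depends on the position of a robot. We add to their cost a term $V$ that need be neither invariant nor convex in the state, and we find the critical modulus $\lambda_*(V)$ of strong convexity. Above it, the optimal map exists and is unique. Below it, for every system whose drift matrix has rank at least two, there are a cost and uniform measures with no optimal map. The target measure is arbitrary, and the initial measure need only vanish on Lipschitz hypersurfaces, a condition that we show is necessary. We also solve the rest-to-rest Monge problem, over short horizons, for fully actuated nonlinear mechanical systems on any compact Riemannian manifold. For the double integrator we compute the critical modulus for position dependent costs.
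\end{abstract}

\noindent\textbf{Keywords:} Optimal Transport; Equilibrium Measures; Linear Systems; Mechanical Systems.

\section{Introduction}

Steering a large population of identical agents between two prescribed distributions is an optimal transport problem whose cost is the value of an optimal control problem. Optimal maps have been constructed for linear systems with quadratic costs \cite{HPR,CGP,RS} and for classes of nonlinear systems \cite{AL}. These results need an initial measure that is spread out over the state space. They do not apply to a swarm that starts at rest, whose distribution lives on the set of states with zero velocity.

Elamvazhuthi and Jacobs \cite{EJ} addressed this situation for linear time invariant (LTI) systems. They assume that the running cost is convex, strongly convex in the control, and unchanged when the state is translated by an equilibrium. The cost between two equilibria is then a strictly convex function $h(y-x)$, and the classical theory \cite{GM} gives a unique optimal map. That theory now covers unbounded supports and arbitrary targets, see \cite[Corollary 2.4]{LMX}, and existence is known for finite superlinear convex $h$ without strict convexity \cite{BB}. All of this rests on the form $h(y-x)$. The form is lost as soon as the running cost penalizes some regions of the workspace, or the dynamics are nonlinear. The nonlinear case is proposed as a direction for future work in \cite{EJ}.

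The obstacle is the following. On the full state space, the gradient of a Kantorovich potential gives the whole initial costate, and the Hamiltonian flow then determines the destination. On the equilibrium set, only the tangential part of the costate is known. The remaining part is constrained by the condition of arriving at rest, and the resulting boundary value problem can have several solutions.

This paper determines how far invariance and convexity can be violated before this happens. We add to a cost $L$ of the type used in \cite{EJ} a term $V$ with no invariance and no convexity in the state, and attach to $V$ a number $\lambda_*(V)$ given by a variational formula. Let $\lambda$ be the modulus of strong convexity of $L$ in the control.
\begin{enumerate}
\item If $\lambda>\lambda_*(V)$, the optimal map exists and is unique whenever the initial measure vanishes on Lipschitz hypersurfaces of the equilibrium set (Theorem \ref{thm:main}). Since $\lambda_*(0)=0$, this contains the main theorem of \cite{EJ}.
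\item If $0<\lambda<\lambda_*(V)$ and the drift matrix has rank at least two, existence fails for some time dependent $L$ of modulus $\lambda$, even between uniform measures (Theorem \ref{thm:cost}). Thus the threshold is exact for each such system and each $V$.
\item The condition on the initial measure is necessary, already for the costs of \cite{EJ} (Theorem \ref{thm:measure}).
\item For fully actuated mechanical systems on a compact Riemannian manifold, with external forces, damping and a position dependent cost, the rest-to-rest Monge problem has a unique solution on all short horizons (Theorem \ref{thm:mech}). The bound on the horizon does not depend on the measures, which may be far apart.
\end{enumerate}

Several ingredients are borrowed. Perturbing the source point in the direction joining two competing targets, and deducing that the splitting set is small, is the method of Champion and De Pascale \cite{CDP1,CDP2}. We claim no novelty for the case $V=0$ of the first result. The third is modelled on Gigli's theorem for the squared distance \cite{Gigli}, in which only graphs of differences of convex functions matter. The second uses exact penalization by a distance function \cite{Clarke} and the classical device of adding a total derivative to a Lagrangian. The fourth reduces to McCann's theorem \cite{McCann} when forces, damping and the position dependent cost are absent. Its proof uses the equation of Riemannian cubics \cite{NHP} and its solution by reparametrized geodesics, see \cite{ZKC}.

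Section \ref{sec:bkg} formulates the problem and defines $\lambda_*(V)$. Section \ref{sec:analysis} contains the four theorems and their proofs. Section \ref{sec:examples} evaluates the threshold for position dependent costs.

\section{Background and Motivation}
\label{sec:bkg}

Let $A\in\R^{d\times d}$ and $B\in\R^{d\times m}$ be a controllable pair, and consider
\begin{equation}\label{eq:lti}
\dot\gamma(t)=A\gamma(t)+Bu(t),\qquad t\in[0,1].
\end{equation}
The equilibrium set is $E=\ker A$, which we assume is not $\{0\}$. We write $P^\perp$ for the orthogonal projection onto $E^\perp$. As in \cite{EJ}, the set $\Peq$ of \textbf{equilibrium measures} consists of the Borel probability measures on $E$ with finite second moment. A \textbf{Lipschitz hypersurface} of $E$ is a set
\begin{equation}\label{eq:graph}
\{x\in E:\ \ip{x}{e}=f(Px)\},
\end{equation}
where $e\in E$ is a unit vector, $Px=x-\ip{x}{e}e$, and $f$ is Lipschitz on $E\cap e^\perp$. When $\dim E=1$ it is a point.

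Let $\Hs$ be the space of pairs $\xi=(\gamma,u)$ that solve \eqref{eq:lti} with $u\in L^2(0,1;\R^m)$ and whose end points $\xi^-:=\gamma(0)$ and $\xi^+:=\gamma(1)$ lie in $E$. Its norm is $\|\gamma\|_\infty+\|u\|_2$. We identify $e\in E$ with the constant trajectory $(e,0)\in\Hs$. For an integrand $F$ we write $I_F(\xi)=\int_0^1F(t,\gamma(t),u(t))\,dt$. The cost between two equilibria is
\begin{equation}\label{eq:cost}
c(x,y)=\inf\{I_L(\xi)+I_V(\xi):\ \xi\in\Hs,\ \xi^-=x,\ \xi^+=y\}.
\end{equation}
Given $\mu,\nu\in\Peq$, the Monge problem is
\begin{equation}\label{eq:monge}
\inf\Big\{\int c(x,T(x))\,d\mu(x):\ T_\#\mu=\nu\Big\}.
\end{equation}
Maps that agree $\mu$-almost everywhere are identified. A \emph{plan} is a probability measure $\pi$ with marginals $\mu$ and $\nu$, and it is optimal if it minimizes $\int c\,d\pi$ among plans.

A motivating case is the \textbf{double integrator} $\ddot q=u$ in $\R^n$, with state $(q,\dot q)$ and $E=\{\dot q=0\}$. The costs of \cite{EJ} depend on velocity and acceleration only. One would like to add a term $W(t,q)$ that keeps the agents near a reference point or away from a hazard. Such a term is not invariant under $E$, and in the second case it is not convex.

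The first assumption is that of \cite{EJ}, with time dependence allowed. It requires no differentiability and no upper bound on growth.

\begin{assumption}\label{as:L}
The function $L:[0,1]\times\R^d\times\R^m\to\R$ is continuous, and there are $\theta,\lambda>0$ such that
\begin{enumerate}
\item $L(t,x,u)\ge\theta|u|^2$;
\item $L_0(t,x,u):=L(t,x,u)-\frac\lambda2|u|^2$ is convex in $(x,u)$;
\item $L(t,x+e,u)=L(t,x,u)$ for all $e\in E$.
\end{enumerate}
We say that $L$ has modulus $\lambda$.
\end{assumption}

\begin{assumption}\label{as:V}
The function $V:[0,1]\times\R^d\times\R^m\to\R$ is continuous, bounded below, and convex in $u$. Its gradient $\nabla V$ in $(x,u)$ exists and is continuous in $(t,x,u)$. For each $R$ there is $C_R$ such that $|\nabla_xV|\le C_R(1+|u|^2)$ and $|\nabla_uV|\le C_R(1+|u|)$ when $|x|\le R$.
\end{assumption}

The growth bounds make $I_V$ continuously differentiable on $\Hs$ and Lipschitz on bounded sets.

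A \textbf{fork} is a pair $\xi_0=(\gamma_0,u_0)$, $\xi_1=(\gamma_1,u_1)$ in $\Hs$ with $\xi_0^-=\xi_1^-$ and $\xi_0^+\ne\xi_1^+$. In particular $u_0\neq u_1$. To a fork we associate the trajectory
\begin{equation}\label{eq:eta}
\eta=(\xi_1-\xi_1^+)-(\xi_0-\xi_0^+),
\end{equation}
which goes from $\xi_0^+-\xi_1^+$ to $0$ with control $u_1-u_0$. The \textbf{critical modulus} of $V$ is
\begin{equation}\label{eq:crit}
\lambda_*(V)=\sup_{\text{forks}}\ \frac{1}{\|u_1-u_0\|_2^2}\int_0^1\ip{\nabla V(t,\xi_0(t))-\nabla V(t,\xi_1(t))}{\eta(t)}\,dt\ \in(-\infty,+\infty].
\end{equation}
It depends only on $A$, $B$ and $V$, and its definition involves neither optimal trajectories nor measures. We will use it through the functional
\[
G(\xi)=I_V(\xi)+\tfrac\lambda2\|u\|_2^2 .
\]
Note that $I_L+I_V=I_{L_0}+G$. The quantity $G'(\xi_0)\eta-G'(\xi_1)\eta$ equals the integral in \eqref{eq:crit} minus $\lambda\|u_1-u_0\|_2^2$. Hence it is negative for every fork if $\lambda>\lambda_*(V)$, and positive for some fork if $\lambda<\lambda_*(V)$.

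\section{Analysis}
\label{sec:analysis}

We begin with the facts from optimal transport that will be used.

\begin{theorem}[{\cite[Theorems 4.1 and 5.10]{Villani}, \cite{Pratelli}}]\label{thm:classical}
Let $\mu,\nu$ be probability measures on a complete separable metric space $X$. Let $c:X\times X\to\R$ be continuous and bounded below, and suppose some plan has finite cost.
\begin{enumerate}
\item Optimal plans exist. Any two points $(x,y),(x',y')$ in the support of an optimal plan satisfy
\begin{equation}\label{eq:mono}
c(x,y)+c(x',y')\le c(x',y)+c(x,y').
\end{equation}
\item If $X$ is compact and $c$ is Lipschitz, there are Lipschitz functions $\phi,\psi$ with $\phi(x)+\psi(y)\le c(x,y)$, with equality on the support of every optimal plan.
\item If $\mu$ has no atoms, the infimum in \eqref{eq:monge} equals the cost of an optimal plan.
\end{enumerate}
\end{theorem}

Two standard consequences are worth recording.
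\begin{itemize}
\item[(U)] Suppose that the support of each optimal plan contains at most one point $(x,y)$ for $\mu$-almost every $x$. Then each optimal plan is induced by a map. The average of two optimal plans is optimal, so the optimal plan is unique, and its map is the unique solution of \eqref{eq:monge}.
\item[(N)] If $\mu$ has no atoms and no optimal plan is induced by a map, then \eqref{eq:monge} has no solution, by item 3.
\end{itemize}

Our first lemma concerns the point to point problem.

\begin{lemma}\label{lem:ocp}
Under Assumptions \ref{as:L} and \ref{as:V}, the cost $c$ is bounded below and locally Lipschitz, and the infimum in \eqref{eq:cost} is attained. Every sequence of optimal trajectories with convergent end points has a subsequence that converges in $\Hs$ to an optimal trajectory.
\end{lemma}

\begin{proof}
Clearly $c\ge\inf V$. Let $\zeta_{x,y}$ be the minimum energy trajectory from $x$ to $y$. It is smooth and linear in $(x,y)$, so $c$ is locally bounded. For $x,y$ in a bounded set, the trajectories $\xi$ from $x$ to $y$ of cost at most $c(x,y)+1$ therefore lie in a bounded subset of $\Hs$. Take such a $\xi$, and let $\rho=|x'-x|+|y'-y|\in(0,1]$. The trajectory
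\[
\xi'=(1-\rho)\xi+\rho\,\zeta_{x+(x'-x)/\rho,\;y+(y'-y)/\rho}
\]
joins $x'$ to $y'$. Since $L$ is convex and nonnegative, $I_L(\xi')\le I_L(\xi)+C\rho$. Also $I_V(\xi')\le I_V(\xi)+C\rho$. Hence $c(x',y')\le c(x,y)+C\rho$, and $c$ is locally Lipschitz.

Now let $\xi_n=(\gamma_n,u_n)$ have end points converging to $(x,y)$ and costs converging to $c(x,y)$. Along a subsequence, $u_n\rightharpoonup u$ in $L^2$ and $\gamma_n\to\gamma$ uniformly, where $\xi=(\gamma,u)\in\Hs$ joins $x$ to $y$. The three functionals $I_{L_0}$, $I_V$ and $\frac\lambda2\|u\|_2^2$ are lower semicontinuous along this subsequence. Indeed, $I_{L_0}$ is convex, and it is strongly lower semicontinuous by Fatou's lemma applied to $L$. For $I_V$, use dominated convergence and
\[
V(t,\gamma_n,u_n)\ge V(t,\gamma_n,u)+\ip{\nabla_uV(t,\gamma_n,u)}{u_n-u}.
\]
The sum of the three functionals tends to $c(x,y)$, which is at most the cost of $\xi$. So $\xi$ is optimal and each of the three converges to its value at $\xi$. In particular $\|u_n\|_2\to\|u\|_2$, and $u_n\to u$ strongly.
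\end{proof}

The next proposition replaces the reduction to a cost $h(y-x)$. The idea is to exchange the starting points of two nearby agents by mixing a small fraction of each trajectory into the other. This does not increase the convex invariant part of the cost, and \eqref{eq:crit} controls the rest.

\begin{proposition}\label{prop:split}
Let Assumptions \ref{as:L} and \ref{as:V} hold with $\lambda>\lambda_*(V)$. Let $S\subset E\times E$ be a set any two points of which satisfy \eqref{eq:mono}. Then the set of $x$ for which there are $y_0\ne y_1$ with $(x,y_0),(x,y_1)\in S$ is covered by countably many Lipschitz hypersurfaces.
\end{proposition}

\begin{proof}
Let $Z$ be the set of all such triples $(x,y_0,y_1)$. Fix one and put $b=y_1-y_0$. We claim that there are no sequences $(x_i^n,y_i^n)\in S$, $i=0,1$, and $s_n>0$ with
\begin{equation}\label{eq:cross}
(x_i^n,y_i^n)\to(x,y_i),\qquad s_n\to0,\qquad x_0^n-x_1^n=s_nb+o(s_n).
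\end{equation}
Suppose there are. Let $\xi_i^n$ be optimal from $x_i^n$ to $y_i^n$. By Lemma \ref{lem:ocp} we may assume $\xi_i^n\to\xi_i$ in $\Hs$, and $(\xi_0,\xi_1)$ is a fork. The trajectories $\eta_n=(\xi_1^n-y_1^n)-(\xi_0^n-y_0^n)$ converge to the trajectory $\eta$ of \eqref{eq:eta}, and they satisfy $\eta_n^+=0$ and $\eta_n^-\to-b$. Set
\[
\hat\xi_0^n=\xi_0^n+s_n\eta_n,\qquad \hat\xi_1^n=\xi_1^n-s_n\eta_n.
\]
The first goes from $x_1^n+o(s_n)$ to $y_0^n$, and the second from $x_0^n+o(s_n)$ to $y_1^n$. Up to constants in $E$, they equal $(1-s_n)\xi_0^n+s_n\xi_1^n$ and $s_n\xi_0^n+(1-s_n)\xi_1^n$. Invariance and convexity of $L_0$ give
\[
I_{L_0}(\hat\xi_0^n)+I_{L_0}(\hat\xi_1^n)\le I_{L_0}(\xi_0^n)+I_{L_0}(\xi_1^n).
\]
Since $G$ is continuously differentiable,
\[
G(\hat\xi_0^n)+G(\hat\xi_1^n)=G(\xi_0^n)+G(\xi_1^n)-\delta s_n+o(s_n),\qquad \delta:=G'(\xi_1)\eta-G'(\xi_0)\eta>0.
\]
Adding these and using that $c$ is locally Lipschitz, we obtain
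\[
c(x_1^n,y_0^n)+c(x_0^n,y_1^n)\le c(x_0^n,y_0^n)+c(x_1^n,y_1^n)-\delta s_n+o(s_n).
\]
This contradicts \eqref{eq:mono} and proves the claim.

It follows that there are $\varepsilon\in(0,1)$ and a neighborhood $U$ of $(x,y_0,y_1)$ in $Z$ such that the first components $x',x''$ of any two triples in $U$ satisfy
\[
\ip{x'-x''}{b}\le(1-\varepsilon)|b|\,|x'-x''|.
\]
Otherwise we would obtain \eqref{eq:cross}, with $s_n=|x_n'-x_n''|/|b|$, by pairing $x'_n$ with the second entry of its triple and $x''_n$ with the third entry of its triple. Exchanging $x'$ and $x''$ gives the same bound for the absolute value. Hence the first components of $U$ form the graph of a Lipschitz function over a subset of $E\cap b^\perp$, and this function has a Lipschitz extension to $E\cap b^\perp$. Countably many of the sets $U$ cover $Z$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
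Let $V$ satisfy Assumption \ref{as:V}, and let $L$ satisfy Assumption \ref{as:L} with modulus $\lambda>\lambda_*(V)$. Let $\mu,\nu\in\Peq$ admit a plan of finite cost, and suppose $\mu$ vanishes on every Lipschitz hypersurface of $E$. Then the optimal plan is unique and is induced by a map, which is the unique solution of \eqref{eq:monge}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ocp} and Theorem \ref{thm:classical}, Proposition \ref{prop:split} applies to the support of each optimal plan. The conclusion follows from (U).
\end{proof}

Theorem 3.5 of \cite{EJ} is the case in which $V=0$, $L$ does not depend on time, and both measures have compactly supported densities on $E$.

We show next that $\lambda_*(V)$ cannot be replaced by a smaller number. Two lemmas are needed. For $\zeta=(\gamma,u)\in\Hs$ write $w_\zeta=P^\perp\gamma$ and $\bar\zeta=(w_\zeta,u)$. Let $\Hs_0=\{\zeta\in\Hs:\zeta^+=0\}$. Since $A\gamma=Aw_\zeta$, every $\zeta\in\Hs_0$ satisfies
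\begin{equation}\label{eq:recover}
\gamma(t)=-\int_t^1(Aw_\zeta+Bu)\,ds,\qquad\text{so that}\qquad\|\gamma\|_\infty\le C\|\bar\zeta\|_1.
\end{equation}
Call $\eta\in\Hs_0$ \emph{regular} if it is smooth on $[0,1]$, $w_\eta$ has no zero in $(0,1)$, and $\dot w_\eta(0)$ and $\dot w_\eta(1)$ are nonzero.

\begin{lemma}\label{lem:dense}
Smooth trajectories are dense in $\Hs$. If $\rank A\ge2$, regular trajectories are dense in $\Hs_0$.
\end{lemma}

\begin{proof}
On any time interval, any state can be steered to any other by a smooth control supported in the interior of the interval. This is because such controls are dense in $L^2$ and the state space is finite dimensional. Fix $v\in\R^m$. Given an element of $\Hs$, approximate its control in $L^2$ by smooth controls equal to $v$ at $t=0$ and $t=1$. Remove the error in the final state with a smooth control supported in $(0,1)$ that depends linearly on the error. This gives smooth approximations with the same end points, and proves the first statement.

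Let $\rank A\ge 2$. Then $P^\perp B\ne0$, since otherwise only points of $E$ would be reachable from $0$. Choose $v$ with $P^\perp Bv\neq0$. It now suffices to approximate a smooth $\eta\in\Hs_0$ with $\dot w_\eta(0)=\dot w_\eta(1)=P^\perp Bv$. There is $\epsilon>0$ such that, for every smooth $\zeta\in\Hs_0$ that is small in $C^1$, the function $w_{\eta+\zeta}$ has nonzero derivative at $0$ and $1$ and no zero in $(0,\epsilon]\cup[1-\epsilon,1)$.

For each $t\in(0,1)$, the map $\zeta\mapsto w_\zeta(t)$ from the smooth elements of $\Hs_0$ to $E^\perp$ is onto, by steering separately on $[0,t]$ and $[t,1]$. By compactness there is a finite dimensional space $\mathcal F$ of smooth elements of $\Hs_0$ on which it is onto for all $t\in[\epsilon,1-\epsilon]$. Then
\[
\{(\zeta,t)\in\mathcal F\times(\epsilon,1-\epsilon):\ w_\eta(t)+w_\zeta(t)=0\}
\]
is a smooth manifold of dimension $\dim\mathcal F+1-\rank A<\dim\mathcal F$. Its projection to $\mathcal F$ has measure zero. So $\eta+\zeta$ is regular for almost every small $\zeta\in\mathcal F$.
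\end{proof}

For regular $\eta$ and $\zeta\in\Hs_0$ put
\[
\Dc_\eta(\zeta)=\int_0^1\dist\big(\bar\zeta(t),[0,\bar\eta(t)]\big)\,dt,
\]
where $[0,\bar\eta(t)]$ is a line segment in $E^\perp\times\R^m$.

\begin{lemma}\label{lem:penalty}
Let $\eta$ be regular. Let $\ell(\zeta)=\int_0^1\ip{f(t)}{\zeta(t)}\,dt+\ip{a}{\zeta^-}$, with $f$ continuous and $a\in E$, and suppose $\ell(\eta)>0$. Then there are $\alpha,N>0$ such that
\[
\ell(\zeta)+N\Dc_\eta(\zeta)\ge\alpha\|\bar\zeta\|_1\qquad\text{for all }\zeta\in\Hs_0.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:recover} and Fubini's theorem, $\ell(\zeta)=\int_0^1\ip{g}{\bar\zeta}\,dt$ on $\Hs_0$ for some continuous $g$. Put $\alpha=\ell(\eta)/(3\|\bar\eta\|_\infty)$. Choose a smooth $g_1$ with $\|g-g_1\|_\infty\le\alpha$, and let $\ell_1(\zeta)=\int_0^1\ip{g_1}{\bar\zeta}\,dt$. Then $\ell_1(\eta)\ge2\alpha\|\bar\eta\|_\infty$. Define
\[
R(t)=\int_0^t\big(\ell_1(\eta)-\ip{g_1}{\bar\eta}\big)\,ds,\qquad \varphi=\frac{R\,w_\eta}{|w_\eta|^2}.
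\]
Both $R$ and $w_\eta$ are $t(1-t)$ times a smooth function, and for $w_\eta$ this function has no zero on $[0,1]$. So $\varphi$ extends smoothly to $[0,1]$, with values in $E^\perp$. Define $g_2$ by
\[
\ip{g_2(t)}{(w,u)}=\ip{g_1(t)}{(w,u)}+\ip{\dot\varphi(t)}{w}+\ip{\varphi(t)}{Aw+Bu}.
\]
Along $\zeta\in\Hs_0$ the last two terms add up to $\frac{d}{dt}\ip{\varphi}{w_\zeta}$, whose integral is zero. Hence $\ell_1(\zeta)=\int_0^1\ip{g_2}{\bar\zeta}\,dt$. Along $\eta$ they add up to $\dot R$. Hence
\[
\ip{g_2(t)}{\bar\eta(t)}=\ell_1(\eta)\ge2\alpha|\bar\eta(t)|\qquad\text{for every }t.
\]
The function $\omega\mapsto\ip{g_2(t)}{\omega}-2\alpha|\omega|$ is thus nonnegative on $[0,\bar\eta(t)]$. It is Lipschitz with constant $N=\|g_2\|_\infty+2\alpha$, so it is at least $-N\dist(\omega,[0,\bar\eta(t)])$ everywhere. Integration gives $\ell_1(\zeta)+N\Dc_\eta(\zeta)\ge2\alpha\|\bar\zeta\|_1$. Finally, $|\ell(\zeta)-\ell_1(\zeta)|\le\alpha\|\bar\zeta\|_1$.
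\end{proof}

\begin{theorem}\label{thm:cost}
Let $\rank A\ge2$, let $V$ satisfy Assumption \ref{as:V}, and let $0<\lambda<\lambda_*(V)$. Then there are a running cost $L$ satisfying Assumption \ref{as:L} with modulus $\lambda$, a uniform measure $\mu$ on a ball of $E$, and a uniform measure $\nu$ on two balls of $E$, for which \eqref{eq:monge} has no solution.
\end{theorem}

\begin{proof}
Some fork satisfies $G'(\xi_0)\eta>G'(\xi_1)\eta$. Forks correspond to pairs $(\xi_0,\eta)\in\Hs\times\Hs_0$ with $\eta^-\ne0$, through $\xi_1=\xi_0+\eta-\eta^-$. By Lemma \ref{lem:dense} we may therefore assume that $\xi_0,\xi_1$ are smooth and $\eta$ is regular. As $\eta^-\ne0$, we can choose $a\in E$ with
\[
G'(\xi_0)\eta>\ip{a}{\eta^-}>G'(\xi_1)\eta.
\]
Put $\eta_0=\eta$, $\eta_1=-\eta$ and $\ell_i(\zeta)=G'(\xi_i)\zeta-\ip{a}{\zeta^-}$. Then $\ell_i(\eta_i)>0$ for $i=0,1$. For $N>0$ define
\[
L(t,x,u)=\tfrac\lambda2|u|^2+N\dist\big((P^\perp x,u),[\bar\xi_0(t),\bar\xi_1(t)]\big).
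\]
This satisfies Assumption \ref{as:L} with modulus $\lambda$. For $e\in E$ and $\zeta\in\Hs_0$, the total cost of the trajectory $\xi_i+e+\zeta$ is $G(\xi_i+e+\zeta)+N\Dc_{\eta_i}(\zeta)$. We claim that, for small $r>0$ and then large $N$,
\begin{equation}\label{eq:strict}
G(\xi_i+e+\zeta)+N\Dc_{\eta_i}(\zeta)>G(\xi_i+e)+\ip{a}{\zeta^-}
\end{equation}
whenever $i\in\{0,1\}$, $|e|\le r$, $|\zeta^-|\le2r$ and $\zeta\ne0$.

Apply Lemma \ref{lem:penalty} with $\eta_i$, first to $\ell_i$ and then to $\zeta\mapsto\ip{\eta_i^-}{\zeta^-}$. We obtain $\alpha,N_0,C_0>0$ such that, for both $i$ and all $\zeta\in\Hs_0$,
\begin{equation}\label{eq:two}
\ell_i(\zeta)+N_0\Dc_{\eta_i}(\zeta)\ge\alpha\|\bar\zeta\|_1,\qquad
\|\bar\zeta\|_1\le C_0\big(\Dc_{\eta_i}(\zeta)+|\zeta^-|\big).
\end{equation}
Write $\zeta=(\gamma,u)$ and $\tilde V=V+\frac\lambda2|u|^2$. Convexity in the control gives
\[
\tilde V(t,\gamma_i+e+\gamma,u_i+u)\ge\tilde V(t,\gamma_i+e+\gamma,u_i)+\ip{\nabla_u\tilde V(t,\gamma_i+e+\gamma,u_i)}{u}.
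\]
The control $u_i$ is bounded, and $\nabla\tilde V$ is uniformly continuous on compact sets. By the mean value theorem in the state and \eqref{eq:recover}, there is $\epsilon>0$ such that
\begin{equation}\label{eq:taylor}
G(\xi_i+e+\zeta)\ge G(\xi_i+e)+G'(\xi_i)\zeta-\tfrac\alpha2\|\bar\zeta\|_1\qquad\text{if }|e|\le\epsilon,\ \|\bar\zeta\|_1\le\epsilon.
\end{equation}
Fix $r\le\epsilon$ with $3C_0r\le\epsilon$ and $2r<|\eta^-|$. If $\Dc_{\eta_i}(\zeta)\le r$, then $\|\bar\zeta\|_1\le\epsilon$ by \eqref{eq:two}. For $N\ge N_0$, \eqref{eq:two} and \eqref{eq:taylor} then show that the left side of \eqref{eq:strict} exceeds the right side by at least $\frac\alpha2\|\bar\zeta\|_1>0$. If $\Dc_{\eta_i}(\zeta)>r$, the left side is at least $Nr+\inf V$, while the right side is bounded independently of $N$. This proves the claim.

Let $x_*=\xi_0^-=\xi_1^-$ and $y_i=\xi_i^+$. Let $X,Y_0,Y_1\subset E$ be the closed balls of radius $r$ about $x_*,y_0,y_1$. The last two are disjoint. For $y=y_i+e\in Y_i$ set
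\[
\Lambda(y)=x_*+e,\qquad\psi(y)=G(\xi_i+e)-\ip{a}{\Lambda(y)}.
\]
Every trajectory from $x\in X$ to $y$ has the form $\xi_i+e+\zeta$, with $\zeta\in\Hs_0$ and $\zeta^-=x-\Lambda(y)$. Since the infimum in \eqref{eq:cost} is attained, \eqref{eq:strict} yields
\[
c(x,y)\ge\ip{a}{x}+\psi(y),\qquad\text{with equality if and only if }x=\Lambda(y).
\]
Let $\mu$ and $\nu$ be uniform on $X$ and on $Y_0\cup Y_1$. Then $\Lambda_\#\nu=\mu$, so $(\Lambda,\mathrm{id})_\#\nu$ is the only optimal plan. It divides the mass at each $x$ equally between two points. The theorem follows from (N).
\end{proof}

The hypothesis on $\mu$ in Theorem \ref{thm:main} cannot be weakened either. Here no rank condition is needed, and the running cost belongs to the class of \cite{EJ}.

\begin{theorem}\label{thm:measure}
Let $V=0$, and suppose $\mu\in\Peq$ gives positive mass to a Lipschitz hypersurface. Then there are a time independent $L$ satisfying Assumption \ref{as:L} and a measure $\nu\in\Peq$ such that some plan has finite cost and \eqref{eq:monge} has no solution.
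\end{theorem}

\begin{proof}
If $\mu$ has an atom, take $L=|u|^2$ and let $\nu$ be the convolution of $\mu$ with the uniform measure on a ball of $E$. No map sends $\mu$ to $\nu$. So assume that $\mu$ has no atoms and charges the set \eqref{eq:graph}, where $f$ is $k$-Lipschitz.

By Brunovsk\'y's normal form \cite{Brunovsky}, there are linear coordinates in which the state trajectories of \eqref{eq:lti} are exactly the curves $(\sigma_i^{(j)})_{i,\,0\le j<k_i}$, with arbitrary scalar functions $\sigma_i\in H^{k_i}(0,1)$. Points of $E$ are constant trajectories, so their coordinates with $j\ge1$ vanish. Hence there is a linear map $\Pi:\R^d\to E$ that is the identity on $E$ and depends only on the coordinates with $j=0$. Multiply these coordinates of $e$ by a smooth function equal to $0$ near $t=0$ and to $1$ near $t=1$, and take the results as the $\sigma_i$. This gives a trajectory from $0$ to $e$ along which $P\Pi\gamma=0$.

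Let $L(x,u)=|u|^2+k|P\Pi(Ax+Bu)|$. It satisfies Assumption \ref{as:L}. As in \cite[Proposition 3.4]{EJ}, invariance gives $c(x,y)=h(y-x)$, and $h$ is strictly convex because different displacements need different controls. For some $c_0,c_1>0$,
\[
h(z)\ge c_0|z|^2+k|Pz|,\qquad h(se)\le c_1s^2\quad(s\in\R).
\]
The first bound holds because $|z|\le C\|u\|_2$ and $\int_0^1P\Pi\dot\gamma\,dt=Pz$ along a trajectory from $0$ to $z$. The second follows by scaling the trajectory above. Thus $\ip{e}{z}-h(z)$ has a unique maximizer $z_*$, and its maximum $m_*$ is positive. In particular $\ip{e}{z_*}>k|Pz_*|$. Writing $F(x)=\ip{x}{e}-f(Px)$, we get $F(x+z_*)>F(x)$ for all $x$.

Let $\pi$ leave the mass of $\mu$ in place where $F<0$, translate it by $z_*$ where $F>0$, and do each with probability one half where $F=0$. Let $\nu$ be its second marginal. Then $\nu\in\Peq$ and $\pi$ has finite cost. Put $\phi(x)=-\max\{f(Px),\ip{e}{x}\}$ and
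\[
\big(\psi(y),\Lambda(y)\big)=\begin{cases}\big(f(Py),\ y\big)&\text{if }F(y)\le0,\\ \big(\ip{e}{y}-m_*,\ y-z_*\big)&\text{if }F(y)>0.\end{cases}
\]
In the first case $\phi(x)+\psi(y)\le k|P(y-x)|$, and in the second $\phi(x)+\psi(y)\le\ip{e}{y-x}-m_*$. So $\phi(x)+\psi(y)\le h(y-x)$, and equality forces $x=\Lambda(y)$. Equality holds $\pi$-almost everywhere, and $\phi,\psi$ are integrable because they grow at most linearly. Hence $\pi$ is optimal, and every optimal plan equals $(\Lambda,\mathrm{id})_\#\nu=\pi$. This plan is not induced by a map, so (N) applies.
\end{proof}

Finally we turn to nonlinear dynamics. Let $M$ be a smooth, compact, connected Riemannian manifold without boundary. It represents the configuration space of a mechanical system with its kinetic energy metric, for example a torus for a robot arm or $SO(3)$ for a rigid body. Let $F$ be a smooth vector field, $D$ a smooth field of endomorphisms of $TM$, and $W$ a smooth function on $M$. With $\nabla_t$ the covariant derivative, define
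\begin{equation}\label{eq:mech}
\begin{gathered}
c_\tau(x,y)=\inf\int_0^\tau\big(\tfrac12|u|^2+W(q)\big)\,dt\qquad\text{subject to}\\
\nabla_t\dot q=F(q)+D(q)\dot q+u,\qquad (q,\dot q)(0)=(x,0),\quad(q,\dot q)(\tau)=(y,0).
\end{gathered}
\end{equation}
The rest states $(x,0)$ are the equilibria of this system, each held by the input $-F(x)$. Equilibrium measures are thus measures on $M$, and they are singular in the state space $TM$. The mixing argument of Proposition \ref{prop:split} is not available, and we study the boundary value problem directly.

\begin{theorem}\label{thm:mech}
There is $\tau_0>0$, depending only on $M,F,D,W$, with the following property. For $0<\tau<\tau_0$, every absolutely continuous probability measure $\mu$ on $M$ and every probability measure $\nu$ on $M$, the optimal plan for $c_\tau$ is unique and is induced by a map, which is the unique solution of the Monge problem.
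\end{theorem}

\begin{proof}
Rescale time to $[0,1]$, multiply the control by $\tau^2$ and the cost by $\tau^3$, and keep the same notation. With $v=\dot q$, the dynamics become $\nabla_tv=\tau^2F+\tau Dv+u$ and the running cost becomes $\frac12|u|^2+\tau^4W$. We consider $0\le\tau\le1$. Put $s(t)=6t(1-t)$ and $r(t)=3t^2-2t^3$, so that $\dot r=s$ and $\ddot s=-12$.

\emph{Step 1: minimizers at $\tau=0$.} The arc length $l(t)=\int_0^t|v|$ of an admissible curve satisfies $|\ddot l|\le|\nabla_tv|$ and $l(1)=\int_0^1(\frac12-t)\ddot l\,dt$. By the Cauchy--Schwarz inequality,
\[
\int_0^1|\nabla_tv|^2dt\ge\int_0^1\ddot l^{\,2}dt\ge12\,l(1)^2\ge12\dist(x,y)^2.
\]
Equality holds exactly when $l=\dist(x,y)\,r$ and the direction of $v$ is parallel. Hence $c_0=6\dist^2$, and the minimizers are the curves $q(t)=\exp_x(r(t)z)$ with $\exp_xz=y$ and $|z|=\dist(x,y)$. They satisfy
\begin{equation}\label{eq:init}
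u(0)=6z,\qquad\nabla_tu(0)=-12z.
\end{equation}
Using the same curves as competitors gives $c_\tau\le6\dist^2+C\tau$.

\emph{Step 2: optimality conditions.} A bound on the cost bounds $\|u\|_2$, hence $\|v\|_\infty$ by Gronwall's inequality, and hence $\|\nabla_tv\|_2$. So minimizers exist by the direct method, and they obey these bounds uniformly in $x,y,\tau$. Let $R$ be the curvature tensor, with the sign for which the Jacobi equation is $\nabla_t^2J+R(J,v)v=0$. The first variation of the cost along a field $J$ is
\[
\int_0^1\Big(\big\langle u,\ \nabla_t^2J+R(J,v)v-\tau^2\nabla_JF-\tau(\nabla_JD)v-\tau D\nabla_tJ\big\rangle+\tau^4dW(J)\Big)dt.
\]
At a minimizer it vanishes for compactly supported $J$. This gives, first weakly in a parallel frame and then classically by bootstrapping,
\begin{equation}\label{eq:EL}
\dot q=v,\quad\nabla_tv=u+\tau Dv+\tau^2F,\quad\nabla_tu=j-\tau D^*u,\quad\nabla_tj=-R(u,v)v+\tau\Psi(\tau,q,v,u),
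\end{equation}
where $\Psi$ is smooth and affine in $u$. In particular $\|\nabla_tj\|_2$ is uniformly bounded. In a parallel frame we then have $u(t)=u(0)+tj(0)+O(1)$. The bound on $\|u\|_2$ therefore bounds $u(0)$ and $j(0)$. By \eqref{eq:EL}, minimizers are uniformly bounded in every $C^k$ norm.

Let $q$ be a minimizer from $x$ to $y$. Extend $h\in T_xM$ to a parallel field $h(t)$ along $q$, and let $\chi$ be smooth, equal to $1$ near $t=0$ and to $0$ near $t=1$. The curve $\exp_{q(t)}(\chi(t)h(t))$ goes from rest at $\exp_xh$ to rest at $y$. Integrating the first variation by parts leaves the single boundary term $\ip{j(0)}{h}$. Hence, with a uniform constant,
\begin{equation}\label{eq:super}
c_\tau(\exp_xh,y)\le c_\tau(x,y)+\ip{j(0)}{h}+C|h|^2\qquad(|h|\le1).
\end{equation}
The same argument applies at the other end, so $c_\tau$ is Lipschitz.

\emph{Step 3: nondegeneracy at $\tau=0$.} Solve \eqref{eq:EL} with initial data $(q,v,u,j)=(x,0,a,b)$. Let $\Phi(\tau,x,a,b)\in T_xM$ be the parallel transport of $v(1)$ back to $x$ along $q$. This map is smooth near the data $(0,x,6z,-12z)$ of any minimizer from Step 1. We claim that $\partial_a\Phi$ is invertible there.

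Fix an orthonormal basis of $T_xM$ and transport it in parallel along each solution. At $\tau=0$ the components of $v$ satisfy $\dddot v+R(\dot v,v)v=0$, and $\Phi=v(1)$. Along the minimizer, $v=s(t)z$. Let $w$ be the derivative of $v$ with respect to $a$ in a direction belonging to the kernel of $\partial_a\Phi$. Then $w(0)=\ddot w(0)=w(1)=0$, and the direction is $\dot w(0)$. Since $\dot v$ and $v$ are collinear, the terms of the linearized equation that come from varying the components of $R$, or its last argument, vanish. With $K(t)w=R(w,z)z$, what remains is
\[
\dddot w+sKJ=0,\qquad\text{where }J:=s\dot w-\dot sw.
\]
We have $\dot J=s\ddot w+12w$. So $J$ and $\dot J$ vanish at both ends, and $\dot J/s$ and $J/s^2$ are smooth on $[0,1]$. Moreover,
\[
\frac{d}{dt}\Big(\frac{\dot J}{s}\Big)=\dddot w+12\frac{d}{dt}\Big(\frac ws\Big)=-sKJ+\frac{12}{s^2}J.
\]
Take the inner product with $J$ and integrate by parts:
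\[
\int_0^1\Big(\frac{|\dot J|^2}{s}-s\ip{KJ}{J}\Big)dt+12\int_0^1\frac{|J|^2}{s^2}\,dt=0.
\]
In the variable $r$, the first integral is $\int_0^1(|dJ/dr|^2-\ip{KJ}{J})\,dr$. This is the index form of the minimizing geodesic $r\mapsto\exp_x(rz)$, evaluated on a $C^1$ field that vanishes at the ends. It is nonnegative, even when the end points are conjugate. Therefore $J=0$, which means that $w=s\,w_0$ for a constant vector $w_0$. Now $\ddot w(0)=-12w_0=0$, so $w=0$. This proves the claim.

\emph{Step 4: for small $\tau$, a minimizer is determined by $q(0)$ and $j(0)$.} Otherwise there are $\tau_n\to0$ and pairs of minimizers with initial data $(x_n,0,a_n,b_n)$ and $(x_n,0,a_n',b_n)$, where $a_n\ne a_n'$. By Step 2, a subsequence of each converges smoothly. Both limits are minimizers for $\tau=0$, because $c_{\tau_n}\le6\dist^2+C\tau_n$. If $b=\lim b_n$, then \eqref{eq:init} shows that $a_n$ and $a_n'$ both tend to $-b/2$. But both are zeros of $\Phi(\tau_n,x_n,\cdot,b_n)$. By Step 3, this contradicts the uniqueness statement of the implicit function theorem.

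\emph{Step 5: conclusion.} Let $\tau$ be as in Step 4, and take $\phi,\psi$ from Theorem \ref{thm:classical}. By Rademacher's theorem, $\phi$ is differentiable at $\mu$-almost every $x$. Take such an $x$, and let $(x,y)$ lie in the support of an optimal plan. Then $\phi(\exp_xh)-\phi(x)\le c_\tau(\exp_xh,y)-c_\tau(x,y)$. By \eqref{eq:super}, every minimizer from $x$ to $y$ has $j(0)=\nabla\phi(x)$. By Step 4, $y$ is determined by $x$, and (U) completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

We now evaluate the threshold of Theorems \ref{thm:main} and \ref{thm:cost} for costs that depend on an output of the system, such as its position.

\medskip\noindent\textbf{Output Dependent Costs.} Let $H$ be a matrix with $d$ columns. Let $V=W(t,Hx)$ satisfy Assumption \ref{as:V}, with $\nabla W(t,\cdot)$ Lipschitz of constant $\kappa$. No convexity is assumed. Define
\[
\Theta=\sup\Big\{\frac1{\|u\|_2^2}\int_0^1|H\gamma(t)|\,|H\gamma(1)-H\gamma(t)|\,dt:\ (\gamma,u)\in\Hs,\ \gamma(0)=0\ne\gamma(1)\Big\}.
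\]
This is finite because $\|\gamma\|_\infty\le C\|u\|_2$. For a fork, with $\gamma=\gamma_1-\gamma_0$, the integral in \eqref{eq:crit} is
\begin{equation}\label{eq:pot}
\int_0^1\ip{\nabla W(t,H\gamma_1)-\nabla W(t,H\gamma_0)}{H\gamma(1)-H\gamma(t)}\,dt.
\end{equation}
Hence $\lambda_*(V)\le\kappa\Theta$, and \emph{Theorem \ref{thm:main} applies whenever $\kappa\Theta<\lambda$}. The proof of that theorem works on any horizon $[0,\tau]$. For $\tau\le1$ we have $\|\gamma\|_\infty\le C\sqrt\tau\|u\|_2$, so the corresponding constant $\Theta$ is $O(\tau^2)$. Every such $W$ is therefore admissible on a short enough horizon.

The bound $\kappa\Theta$ is the best possible. Given $\xi=(\gamma,u)$ as in the definition of $\Theta$, choose measurable unit vectors $a(t)$ and $b(t)$ in the directions of $H\gamma(t)$ and $H\gamma(1)-H\gamma(t)$. Let $e_\pm=(a\pm b)/|a\pm b|$, taken to be $0$ where undefined. These two vectors are orthogonal. Let $\chi$ be a bounded $C^2$ function with $|\chi''|\le1$ and $\chi(s)=s^2/2$ for $|s|\le\|H\gamma\|_\infty+1$. Put
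\[
W(t,q)=\kappa\chi(\ip{e_+(t)}{q})-\kappa\chi(\ip{e_-(t)}{q}).
\]
Then $\nabla W(t,\cdot)$ is $\kappa$-Lipschitz, $\nabla W(t,0)=0$, and $\nabla W(t,H\gamma)=\kappa|H\gamma|\,b$. For the fork $(0,\xi)$, the integral \eqref{eq:pot} equals $\kappa\int_0^1|H\gamma|\,|H\gamma(1)-H\gamma|\,dt$. Mollifying $W$ in $t$ restores Assumption \ref{as:V} and changes this value by arbitrarily little. By Theorem \ref{thm:cost}, if $\rank A\ge2$ and $\kappa\Theta>\lambda$, then existence fails for some such $W$ and some $L$ of modulus $\lambda$.

\medskip\noindent\textbf{The Double Integrator.} Let $\ddot q=u$ in $\R^n$ and $H\gamma=q$. If $q(0)=0$, the arc length $l$ of $q$ satisfies $|q|\le l$, $|q(1)-q|\le l(1)-l$ and $|\ddot l|\le|\ddot q|$. Conversely, each scalar trajectory gives a trajectory along a line. Hence
\[
\Theta=\sup\Big\{\int_0^1l\,(l(1)-l)\,dt\Big/\int_0^1\ddot l^{\,2}dt\ :\ l\in H^2(0,1),\ l(0)=\dot l(0)=\dot l(1)=0,\ l(1)=2\Big\}.
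\]
By \eqref{eq:pot}, it also follows that the convex cost $W=\frac\kappa2|q|^2$ has $\lambda_*=\kappa\Theta$ exactly.

Put $\rho(t)=l(t+\frac12)-1$. Then $k\Theta\le1$ if and only if
\[
m(k):=\min\Big\{\int_{-1/2}^{1/2}(\ddot\rho^{\,2}+k\rho^2)\,dt:\ \rho(\pm\tfrac12)=\pm1,\ \dot\rho(\pm\tfrac12)=0\Big\}\ge k.
\]
Write $k=4\beta^4$. The minimizer is unique, hence odd, and it solves $\rho^{(4)}+k\rho=0$. So it is a combination of $\sinh\beta t\cos\beta t$ and $\cosh\beta t\sin\beta t$. Imposing the boundary conditions and integrating by parts gives
\[
m(k)=-2\dddot\rho(\tfrac12)=8\beta^3\,\frac{\cosh\beta+\cos\beta}{\sinh\beta-\sin\beta}.
\]
By its definition, $m(k)/k$ is strictly decreasing. Therefore $\Theta=1/\kappa_*$, where
\[
\kappa_*=4\beta_*^4\approx92.2
\]
and $\beta_*\approx2.191$ is the positive root of $\beta(\sinh\beta-\sin\beta)=2(\cosh\beta+\cos\beta)$.

Thus \emph{any position dependent cost of the above type with $\kappa<\kappa_*\lambda$ can be added to a cost of \cite{EJ} without losing existence or uniqueness}. If $n\ge2$ and $\kappa>\kappa_*\lambda$, then even the term $\frac\kappa2|q|^2$ destroys existence for a suitable time dependent $L$ of modulus $\lambda$.

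\medskip\noindent\textbf{A Time Independent Quadratic Cost.} Some restriction is needed even for the running cost $\frac12|u|^2+\frac\kappa2|q|^2$. Let $\beta\approx2.365$ solve $\tan\beta=-\tanh\beta$, and take $\kappa=4\beta^4\approx125.1$. In each coordinate, $c$ is a quadratic form, and $\partial_xc=\dddot q(0)$ along the optimal trajectory. The function $q=\sinh\beta t\sin\beta t$ solves $q^{(4)}+\kappa q=0$ and goes from rest at $0$ to rest at $q(1)\ne0$. It is optimal by convexity, and $\dddot q(0)=0$. So the quadratic form has no cross term, and every plan is optimal.

The same holds on a flat torus, for a smooth $W\ge0$ equal to $\frac\kappa2|q|^2$ near $0$ and measures supported close to $0$, because trajectories of small cost stay near $0$. Hence the restriction on the horizon in Theorem \ref{thm:mech} cannot be removed.

\section{Conclusion}

Unique solvability of the Monge problem over equilibrium measures does not require an invariant or convex running cost. For LTI systems it holds above the critical modulus $\lambda_*(V)$, for every initial measure that vanishes on Lipschitz hypersurfaces, and both conditions are sharp in the sense of Theorems \ref{thm:cost} and \ref{thm:measure}. It also holds for fully actuated mechanical systems over short horizons. We have not settled the case $\lambda=\lambda_*(V)$, the exact threshold when $\rank A\le1$, or the exact threshold when $L$ is required to be time independent. The horizon $\tau_0$ in Theorem \ref{thm:mech} comes from a compactness argument. An explicit estimate for it, and an extension to underactuated nonlinear systems, would both be of interest.

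\end{document}
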